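# COMBINING PREDICTORS A FEW AT A TIME

Claude

*Autonomous unpublished manuscript*

Foster's least squares rule turns $d$ predictors into one whose mean square error is asymptotically no larger, on any binary sequence, than that of any convex combination of them. We show that finitely many applications of the rule to fewer than $d$ predictors at a time cannot do this. For each $d\ge3$ we construct $d$ predictors and one sequence on which every such network of depth $L$, however wide, has limiting excess error (in the limsup sense) at least $cd^{-10}L^{-3}$. For large $d$ and $4d\le W\le2^{d/4}$, we also show that the best worst-case excess among networks with at most $W$ edges and at most $d/2$ inputs per node is of exact order $d/W$.

## 1. Introduction and summary.

We work in the model of Foster (1991). The data are a binary sequence $R=(R_1,R_2,\dots)$, and a predictor $A$ issues a forecast $A(t)\in[0,1]$ before $R_t$ is seen. Put

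$$Q(A,t)=\sum_{s\le t}(A(s)-R_s)^2,\qquad \overline Q(A,t)=Q(A,t)/t,$$

$$d_R(A,B)=\liminf_{t\to\infty}\big(\overline Q(A,t)-\overline Q(B,t)\big).$$

Then $B$ is *as strong as* $A$ if $d_R(A,B)\ge0$ for every $R$.

Given inputs $A=(A_1,\dots,A_k)$, *Foster's rule* forecasts $\lambda^TA(t+1)$ at time $t+1$, where $\lambda$ minimizes

$$\Phi_t(\lambda)=Q(\lambda^TA,t)+\lambda^T\lambda$$

over the simplex. Foster's Theorem 1 shows that the result is as strong as every member of the convex hull of the inputs. The proof of his Theorem 2 applies the rule to two predictors at a time, passing each output on as an input. This matches every member of a countable set. It is natural to ask whether the same device can match the convex hull of a finite set.

DEFINITION. A *weighting rule* chooses convex weights for its inputs as a measurable function of past outcomes and the inputs' past forecasts. It is *sound* if its output is always as strong as every member of the convex hull of its inputs.

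DEFINITION. A *network* is a finite acyclic directed graph whose $d$ sources carry predictors $f_1,\dots,f_d$. Every other node has at least two distinct inputs and combines them by a sound rule. One combining node is the output $T$. The *depth* is the length of the longest path. A *least squares network* uses Foster's rule throughout.

DEFINITION. The *gap* of a network is the supremum of $-d_R(M,T)$ over all $f_1,\dots,f_d$, all $M$ in their convex hull and all $R$.

Our goal is to bound the gap from below. Theorem 1 shows that a least squares network of depth $L$, with fewer than $d$ inputs at each node, has gap at least $2^{-21}d^{-10}L^{-3}$. A single example defeats all these networks. Theorem 2 gives a network with at most $W$ edges and gap at most $4d/W$. Theorem 3 shows that this order cannot be improved, for large $d$ and any sound rules, under a size condition that allows $2^{d/4}$ nodes with $d/2$ inputs each. Its example has independent, identically distributed (i.i.d.) data. Theorem 4 shows that on i.i.d. data a network of size exponential in $d$ converges geometrically in its depth. So Theorem 3 needs a size condition, and the rate in Theorem 1 cannot be obtained from i.i.d. data.

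The closest earlier work concerns networks of least squares fits with *unrestricted* weights under a fixed distribution. Kearns, Roth and Ryu (2026) introduced these and proved a lower bound for depth less than $d$. Pal (2026) and Bateni et al. (2026a) found the rates along paths. Bateni et al. (2026b) proved a lower bound of order $1/L$ for all paths on three features. They also showed that order $d^2$ nodes with three inputs each are necessary and sufficient to reproduce the full regression exactly. With convex weights, by contrast, Theorem 3 rules out exactness at any polynomial size with boundedly many inputs, even under a fixed distribution. On arbitrary sequences, Theorem 1 rules it out for Foster's rule at every size. Both proofs exploit the slow zigzag that Canon and Cullum (1968) found in the algorithm of Frank and Wolfe (1956). The new task is to force it on every network.

## 2. Exploring networks.

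EXAMPLE. Let the outcomes be fair coin tosses. At each time draw independent random signs $\xi=(\xi_1,\xi_2,\xi_3)$, and let $f_j=\frac12+\frac14(\xi_j-w^T\xi)$ with $w=(\frac12,\frac14,\frac14)$. The best convex combination is $w^Tf\equiv\frac12$. A node that sees only $f_1$ and $f_2$ settles on the ratio $5:3$ rather than $2:1$. A second node that brings in $f_3$ cannot change this ratio.

A larger network could try to repair the ratio by bringing in $f_1$ again. Two lemmas let us follow all such attempts at once.

LEMMA 1. *Let $g$ apply Foster's rule to $A=(A_1,\dots,A_k)$.*

(a) $0\le Q(g,t)-\min_\lambda Q(\lambda^TA,t)\le2+k\log(k(t+1))$.

(b) *Suppose that $X$ and $Y$ are inputs, and that every $Z$ in the convex hull of the inputs satisfies*

$$\sum_{s\le t}(Z(s)-R_s)(Y(s)-X(s))>1.\tag{1}$$

*Then $Y$ gets weight zero at time $t+1$.*

PROOF. The upper bound in (a) is Foster's Theorem 1. The lower bound is the familiar "be the leader" argument [see Kalai and Vempala (2005)]. Evaluating $\Phi_t$ at the minimizer of $\Phi_{t-1}$ gives $\min\Phi_t\le\min\Phi_{t-1}+(g(t)-R_t)^2$. Now sum, and use $\lambda^T\lambda\ge1/k=\min\Phi_0$.

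For (b), moving weight from $Y$ to $X$ lowers the squared error at a rate greater than $2$, and raises the penalty at a rate at most $2$. □

If $z$ is the point of a closed convex set in Hilbert space that is nearest the origin, then every $x$ in the set satisfies

$$\langle z,x\rangle\ge\|z\|^2,\qquad\|x\|^2\ge\|z\|^2+\|x-z\|^2.\tag{2}$$

Call the data *i.i.d.* if the vectors $(f_1(t),\dots,f_d(t),R_t)$ are. Each realization gives a sequence $R$ and $d$ predictors that ignore the past. Hence an almost sure lower bound for such data is a lower bound on the gap.

LEMMA 2. *For i.i.d. data, attach to source $i$ the vector $v_i=f_i(1)-R_1$ in $L^2$. Attach to each other node $g$ the point $z_g$ nearest the origin in the convex hull of the vectors of its inputs. Then $\overline Q(g,t)\to\|z_g\|^2$ almost surely.*

PROOF. If the convex weights $a(t)$ are determined by the past, the strong law for bounded martingale differences gives

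$$\overline Q(a^Tf,t)-\frac1t\sum_{s\le t}\|a(s)^Tv\|^2\to0.\tag{3}$$

Each node $g$ forecasts $a_g(t)^Tf(t)$ for some such weights. Put $Z_g(t)=a_g(t)^Tv$. It suffices to show by induction that the time average of $\|Z_g-z_g\|^2$ tends to zero. All vectors below have norm at most $1$.

Let the inputs of $g$ have vectors $z_1,\dots,z_k$. By induction and (3), some fixed convex combination of the inputs has mean square error tending to $\|z_g\|^2$. By soundness and (3), the time average of $\|Z_g\|^2$ has limit superior at most $\|z_g\|^2$.

Let $Y(t)=\sum_j\lambda_j(t)z_j$, where $\lambda(t)$ are the weights that $g$ uses. By induction the time average of $\|Z_g-Y\|^2$ tends to zero. So the time average of $\|Y\|^2$ also has limit superior at most $\|z_g\|^2$. By (2), that of $\|Y-z_g\|^2$ tends to zero. □

## 3. Results for arbitrary sequences.

Here is the main result.

THEOREM 1. *For every $d\ge3$ there are predictors $f_1,\dots,f_d$, a member $M$ of their convex hull and a sequence $R$ with the following property. If a least squares network has depth $L$ and at most $d-1$ inputs at each node, then its output satisfies*

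$$d_R(M,T)\le-2^{-21}d^{-10}L^{-3}.$$

The proof follows the construction and three claims.

Put $m=d-1$. The data come in blocks. Block $r$ has four periods of $n=2m\cdot r!$ rounds each, so the earlier blocks have total length $o(n)$. Label the blocks by positive integers, using each label infinitely often. In a block with label $L$, set

$$\gamma=\frac1{32d^3},\qquad h=\frac{\sqrt\gamma}{12d^2L},\qquad\kappa=6d^2h^2,$$

and use the following outcomes and forecasts.

| Period | Outcomes | $f_j-\frac12$ for $j\le m$ | $f_d-\frac12$ |
|---|---|---|---|
| I | $0,1,0,1,\dots$ | $(j+1)h$ | $-(d+2)h/2$ |
| II | all $1$ | $-\kappa$ | $\kappa$ |
| III | $0,1,0,1,\dots$ | $h(1\{j=l\}-1/m)$ | $0$ |
| IV | all $0$ | $-\kappa$ | $\kappa$ |

In period III the index $l$ runs cyclically through $1,1,2,2,\dots,m,m$. Thus in periods I and III each vector of forecasts meets both outcomes, and terms linear in $R_s-\frac12$ cancel in pairs. Since $dh$ and $\kappa$ are at most $\frac14$, the forecasts lie in $[0,1]$. The predictor

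$$M=\frac12f_d+\frac1{2m}(f_1+\dots+f_m)$$

always forecasts $\frac12$, so $Q(M,t)=t/4$.

Fix a network as in the theorem. From now on we look at a block with label $L$, and limits are taken along these blocks. Call a node *plain* if it is neither $f_d$ nor a descendant of $f_d$. Call the descendants of $f_d$ *mixed*.

The idea is that all mixed nodes forecast essentially $\frac12$ in periods I and III, and incur their excess error in the other two periods. They are then too much alike to gain from being combined with each other. Their error can only be diluted with the $f_i$, and fewer than $d$ of these cannot be balanced.

CLAIM A. *Let $g$ be plain, and let $i$ be the least index of a source from which $g$ can be reached. Then $g$ makes the same forecast as $f_i$ in all but the first $o(n)$ rounds of the block.*

We will say that $g$ *copies* $f_i$.

PROOF. The claim is trivial for sources. Suppose it holds for the inputs of $g$. Some input $X$ copies $f_i$. Let $Y$ be an input that copies $f_j$ with $j>i$, and let $Z$ be in the convex hull of the inputs. Apart from $o(n)$ rounds:

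- in period I, $Z-\frac12\ge2h$ and $Y-X\ge h$;
- in periods II and IV, $Y=X$;
- in period III, $|Z-\frac12|\le h$ and $|Y-X|\le h$.

After $u$ rounds of the block, the sum in (1) is therefore at least

$$2h^2\min(u,n)-h^2n\,1\{u>2n\}-o(n)\ge h^2\min(u,n)-o(n),$$

uniformly in $u$ and $Z$. This exceeds $1$ after the first $o(n)$ rounds. From then on, by Lemma 1(b), all the weight is on inputs that copy $f_i$. □

CLAIM B. *If $g$ is mixed, then the sum of $(g(s)-\frac12)^2$ over period I is $o(n)$, and $g(s)=\frac12$ throughout period III.*

PROOF. For period I we show by induction that, for each $\varepsilon>0$, $g(s)-\frac12$ tends to zero uniformly after the first $\varepsilon n$ rounds of the period. For each input $A_j$, the quantity $A_j(s)-\frac12$ has a limit $b_j$ in this sense. The limit is zero for a mixed input, negative for $f_d$ and, by Claim A, positive for a plain input. After $u\le n$ rounds of the block,

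$$\Phi(\lambda)=u\big(\tfrac14+(\lambda^Tb)^2\big)+o(n),$$

uniformly in $\lambda$ and $u$. Either $g$ has a mixed input, or it has both $f_d$ and a plain input. In both cases $\lambda^Tb=0$ for some $\lambda$. So for $u\ge\varepsilon n$ the minimizer has $\lambda^Tb=o(1)$, as required.

Now let $t+1$ lie in period III. Choose an input $X$ that is mixed or is $f_d$, and let $Y$ be any plain input. Lemma 1(a), applied along a path from $f_d$ to $X$, gives $Q(X,t)\le Q(f_d,t)+o(n)$. By Claim A and the table,

$$Q(Y,t)-Q(f_d,t)\ge(2\kappa-d^2h^2)n-o(n).$$

Here $Y$ loses $2\kappa$ per round in period II, gains at most $d^2h^2$ per round on average in period I, and gains nothing on average in period III.

Every forecast in the network lies between the smallest and largest of the $f_i$. So any $Z$ in the convex hull of the inputs has

$$\sum_{s\le t}(Y-Z)^2\le(4d^2h^2+4\kappa^2+h^2)n+o(n).$$

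Using $4\kappa^2\le\kappa=6d^2h^2$, we get

$$\begin{aligned}2\sum_{s\le t}(Z-R)(Y-X)&=Q(Y,t)-Q(X,t)+\sum_{s\le t}(X-Z)^2-\sum_{s\le t}(Y-Z)^2\\&\ge(d^2-1)h^2n-o(n).\end{aligned}$$

By Lemma 1(b), for large $n$ no plain input gets any weight in period III. By induction the other inputs forecast $\frac12$, and hence so does $g$. □

For $\mu\in[0,\infty)^d$, write $\bar\mu=(\mu_1+\dots+\mu_m)/m$ and

$$P(\mu)=\Big(\sum_{j\le m}(j+1)\mu_j-\frac{d+2}2\mu_d\Big)^2+\frac1m\sum_{l\le m}(\mu_l-\bar\mu)^2.$$

The forecast $\frac12+\sum_i\mu_i(f_i-\frac12)$ has total squared error $n/2+nh^2P(\mu)$ over periods I and III.

CLAIM C. *If $\mu$ has a zero coordinate and $\alpha=\sum_i\mu_i$, then $P(\mu)\ge\gamma\alpha^2$.*

PROOF. If $\mu_d=0$, the first term is at least $4\alpha^2$. If $\mu_d\ge3\alpha/4$, it is at least $(3d\alpha/8-d\alpha/4)^2\ge9\alpha^2/64$. In the remaining case, one of $\mu_1,\dots,\mu_m$ is zero and another is at least $\alpha/(4m)$. The second term is then at least $\alpha^2/(32m^3)$. □

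PROOF OF THEOREM 1. Let $t$ be the last round of the block. For a predictor $A$ put

$$e(A)=\frac{Q(A,t)-t/4}n,\qquad e'(A)=\frac1n\sum_{s\in\mathrm{II}\cup\mathrm{IV}}\big((A(s)-R_s)^2-\tfrac14\big).$$

By Claim B, $e'(A)=e(A)+o(1)$ for mixed nodes. By Claim A, $e'(A)=2\kappa^2+o(1)$ for all other nodes.

Let $g$ be mixed, and let $Z=\sum_j\lambda_jA_j$ be a convex combination of its inputs. Let $\mu_i$ be the total weight of the inputs that are $f_i$ or are plain and copy $f_i$. Put $\alpha=\sum_i\mu_i$, so that the mixed inputs have weight $1-\alpha$. Since there are at most $d-1$ inputs, $\mu$ has a zero coordinate. By the three claims, periods I and III contribute at least $a\alpha^2-o(1)$ to $e(Z)$, where $a=\gamma h^2$.

In periods II and IV all forecasts are within $\kappa$ of $\frac12$, so

$$(Z-R)^2=\sum_j\lambda_j(A_j-R)^2-\sum_j\lambda_j(A_j-Z)^2\ge\sum_j\lambda_j(A_j-R)^2-\kappa^2.$$

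All error terms are uniform in $\lambda$. The lower bound in Lemma 1(a) now gives

$$e(g)\ge\min_\lambda\Big(\sum_{A_j\text{ mixed}}\lambda_je(A_j)+a\alpha^2\Big)-2\kappa^2-o(1).\tag{4}$$

We deduce that if every path ending at the mixed node $g$ has length at most $\ell$, then

$$e(g)\ge a/\ell-2\ell\kappa^2-o(1).\tag{5}$$

For $\ell=1$ there are no mixed inputs, so $\alpha=1$ in (4). The step from $\ell$ to $\ell+1$ follows from (4) and

$$\frac{1-\alpha}\ell+\alpha^2\ge\frac1\ell-\frac1{4\ell^2}\ge\frac1{\ell+1}.$$

The choice of $h$ makes $2L\kappa^2=a/(2L)$. So (5) gives $e(T)\ge a/(2L)-o(1)$ if $T$ is mixed. If $T$ is plain, Claims A and C give $e(T)\ge a-o(1)$. Since $t=4n+o(n)$,

$$-d_R(M,T)\ge\frac a{8L}=\frac{\gamma^2}{1152\,d^4L^3}\ge2^{-21}d^{-10}L^{-3}.\qquad\square$$

The gap can nevertheless be made small. A *tournament* on a list of nodes is a balanced binary tree of combining nodes with that list as its leaves.

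THEOREM 2. *Let $d\ge2$, $r\ge1$ and $p=1+\lceil\log_2d\rceil$. There is a least squares network with two inputs per combining node, fewer than $4dr$ edges and depth at most $rp$ such that*

$$\overline Q(T,t)-\overline Q(M,t)\le\frac1{r+3}+rp\,\frac{2+2\log(2t+2)}t$$

*for all sources, all $M$ in their convex hull, all $R$ and all $t$.*

This is the greedy method of Frank and Wolfe (1956) and Jones (1992), and we include it only for comparison. Beygelzimer, Hazan, Kale and Luo (2015) give a sequential version. Bateni et al. (2026b) also use a tournament for the greedy choice.

PROOF. Let $x_1$ be a tournament on the sources. Combine $x_j$ with each $f_i$ separately, and let $x_{j+1}$ be a tournament on these $d$ nodes. Take $T=x_r$.

Write $M=w^Tf$, $e_j=\overline Q(x_j,t)-\overline Q(M,t)$ and $\beta=(2+2\log(2t+2))/t$. Numbers in $[0,1]$ have variance at most $\frac14$. So by Lemma 1(a), for $0\le\alpha\le1$,

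$$\begin{aligned}\overline Q(x_{j+1},t)&\le p\beta+\sum_iw_i\overline Q\big((1-\alpha)x_j+\alpha f_i,t\big)\\&\le p\beta+\overline Q\big((1-\alpha)x_j+\alpha M,t\big)+\alpha^2/4.\end{aligned}$$

By convexity, $e_{j+1}\le(1-\alpha)e_j+\alpha^2/4+p\beta$. Likewise $e_1\le\frac14+p\beta$. Taking $\alpha=2/(j+3)$ gives $e_j\le1/(j+3)+jp\beta$ by induction. □

## 4. Results for independent data.

The *source set* $\sigma(g)$ consists of the indices of the sources from which $g$ can be reached. In particular, $\sigma(f_i)=\{i\}$.

DEFINITION. A set of indices is *visible* if it is the union of the source sets of some, possibly none, of the inputs of one node.

A node with $k$ inputs makes at most $2^k$ sets visible. The network of Theorem 2 has only $2d$ visible sets, whatever $r$ is.

THEOREM 3. *For each $\eta\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose that a network, with any sound rules, has $W$ edges and at most $2^{(1-\eta)d}$ visible sets. Then there are i.i.d. data and a convex combination $M$ of the sources such that, almost surely,*

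$$\lim_{t\to\infty}\big(\overline Q(T,t)-\overline Q(M,t)\big)\ge\frac{cd}{d+W}.$$

Take $\eta=\frac14$, $d$ large and $4d\le W\le2^{d/4}$. Theorems 2 and 3 then show that the least gap among networks with at most $W$ edges and at most $d/2$ inputs per node is of order $d/W$. Per edge, combining half of the predictors at once is no better than combining two, up to a constant factor.

The example hides a set $S$ of useful predictors among copies of a decoy. The decoy is so nearly optimal that no node that sees it can afford to discard it.

Let $s_1,\dots,s_m$, with $m\ge2$, list a set $S$ that is not visible. Put $w_j=1/(j(j+1))$ for $j<m$ and $w_m=1/m$. These weights sum to $1$, none exceeds $\frac12$, and $w_1=\frac12$.

Call a node *clean* if its source set lies in $S$. For a combining node $g$, let $U_g$ be the union of the source sets of its clean inputs. This set is visible, so it is a proper subset of $S$. Let $J_g<m$ be the largest $j\ge0$ with $s_1,\dots,s_j\in U_g$. Define

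$$\gamma_g=w_{J_g+1},\qquad\Gamma=4+\sum_{g:\,J_g\ge1}\gamma_g^{-2}.$$

Then $\gamma_g^2\ge1/\Gamma$ for every combining node, including those with $J_g=0$.

CLAIM D. *There are i.i.d. data for which the limit in Theorem 3 is at least $2^{-14}/\Gamma$.*

PROOF. Put $\delta=1/(64\Gamma)$. The outcomes are fair coin tosses. Independently of them, draw independent random signs $\xi_0,\dots,\xi_m$ at each time, and let

$$f_{s_j}=\frac12+\frac14\Big(\xi_j-\sum_{l=1}^mw_l\xi_l\Big),\qquad f_i=\frac12+\frac{\sqrt\delta}4\xi_0\quad(i\notin S).$$

Take $M=\sum_jw_jf_{s_j}\equiv\frac12$. A convex combination with weight $q_j$ on $f_{s_j}$ and total weight $b$ outside $S$ has expected squared error $\frac14+\|u\|^2/16$, where

$$u=(u_0,\dots,u_m)=\big(\sqrt\delta\,b,\ q_1-(1-b)w_1,\ \dots,\ q_m-(1-b)w_m\big).$$

By Lemma 2, each node has a limiting vector $u_g$. For a combining node it is the point nearest the origin in the convex hull of the vectors of the inputs. We show that $\|u_g\|^2\ge\delta/16$ for every combining node, which gives the claim.

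A convex combination $y$ of the vectors of clean inputs of $g$ has $b=0$ and $q_{J_g+1}=0$. Hence

$$\|y\|\ge\gamma_g\ge8\sqrt\delta.\tag{6}$$

This settles the clean nodes. Unclean sources have $\|u\|^2=\delta$, and every other unclean node has an unclean input. So all unclean nodes have $\|u_g\|^2\le\delta$.

Since $q_1=u_1+\frac12(1-u_0/\sqrt\delta)$ is affine in $u$, the function

$$\Psi(u)=\|u\|^2+8\delta q_1(u)$$

is convex. It equals $\delta$ at unclean sources. At a node with no clean inputs it is at most its largest value among the inputs.

If $g$ has inputs of both kinds, write $u_g=(1-\lambda)x+\lambda y$, with $x$ a convex combination of the unclean inputs and $y$ of the clean ones. By (6), $\|y-x\|\ge\gamma_g/2$. So by (2),

$$\|u_g\|^2\le\|x\|^2-\lambda^2\gamma_g^2/4.$$

Also $q_1(u_g)\le q_1(x)+\lambda q_1(y)$, where $q_1(y)\le1$, and $q_1(y)=0$ if $J_g=0$. Thus $\Psi(u_g)\le\Psi(x)$ if $J_g=0$, and otherwise

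$$\Psi(u_g)-\Psi(x)\le8\delta\lambda-\lambda^2\gamma_g^2/4\le64\delta^2\gamma_g^{-2}.$$

Adding these increments in topological order gives $\Psi(u_g)\le\delta+64\delta^2\Gamma=2\delta$ at every unclean node. Hence $q_1\le\frac14$ there, and

$$\frac14\le\frac12-q_1=\frac{u_0}{2\sqrt\delta}-u_1\le\frac{\|u_g\|}{\sqrt\delta}.\qquad\square$$

PROOF OF THEOREM 3. Take $m=\lfloor d/2\rfloor$, and draw $s_1,\dots,s_m$ at random without replacement. Choose $\theta<\frac12$ with binary entropy $\eta/2$. Let $E$ be the event that $S$ contains a visible set with more than $(1-\theta)m$ elements. A given set can be enlarged by at most $\theta d$ elements in at most $2^{\eta d/2}$ ways. So

$$\Pr(E)\le2^{(1-\eta/2)d}\Big/\binom dm\le(d+1)2^{-\eta d/2}\le\frac14$$

for large $d$. Off $E$, the set $S$ is not visible.

Given $S$, its order is uniformly random and $U_g$ is fixed. So off $E$, for $j\ge1$,

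$$\Pr(J_g\ge j\mid S)\le\Big(\frac{|U_g|}m\Big)^j\le\frac{|U_g|}m(1-\theta)^{j-1}.$$

A source set of size $i$ lies in $S$ with probability at most $2^{-i}$, and $i2^{-i}\le\frac12$. Thus each edge contributes at most $\frac12$ to the expectation of $\sum_g|U_g|$. Put

$$K=\sum_{j\ge1}(j+1)^2(j+2)^2(1-\theta)^{j-1}.$$

Since $w_{j+1}^{-2}\le(j+1)^2(j+2)^2$, the expectation of $(\Gamma-4)1_{E^c}$ is at most $KW/(2m)$. By Markov's inequality, some list avoids $E$ and has $\Gamma\le4+KW/m$. Apply Claim D to that list. □

A network large enough to try every subset escapes the decoy, and then converges much faster.

THEOREM 4. *For $d\ge2$ and $r\ge1$ there is a least squares network with two inputs per combining node, at most $(2r+1)3^d$ such nodes and depth at most $d(d+1)(r+1)$ with the following property. For all i.i.d. data and all $M$ in the convex hull of the sources, almost surely,*

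$$\lim_{t\to\infty}\big(\overline Q(T,t)-\overline Q(M,t)\big)\le(25d)^de^{-r/(4d)}.$$

The bound does not depend on how nearly collinear the predictors are. This comes from the following geometric fact. Given vectors $v_1,\dots,v_d$ and a nonempty set $I$ of indices, let $K_I$ be the convex hull of $\{v_i:i\in I\}$, and let $p_I$ be its point nearest the origin.

CLAIM E. *Suppose that $0\in K_S$ and that $0\notin K_I$ for all $I\subsetneq S$. Then for every unit vector $u$ in the span of $K_S$ there is a nonempty $I\subsetneq S$ with $\langle u,p_I\rangle\ge\|p_I\|/\sqrt d$.*

PROOF. Zero is a combination of the $v_i$, $i\in S$, with positive coefficients. Adding a suitable multiple of it to any representation of $u$, we can write $u$ as a positive combination over a proper subset $I$.

As in the proof of Carathéodory's theorem, subtract the largest multiple $a$ of $p_I$ that leaves the coefficients nonnegative. Then $u-a$ is a nonnegative combination over a smaller set. By (2), $\langle a,u-a\rangle\ge0$, so $\|u\|^2\ge\|a\|^2+\|u-a\|^2$.

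Repeating gives $u=a_1+\dots+a_k$ with $k\le d$ and $\sum_j\|a_j\|^2\le1$, where each $a_j$ is a positive multiple of some $p_I$ with $I\subsetneq S$. Since $\sum_j\langle u,a_j\rangle=1$ and $\sum_j\|a_j\|\le\sqrt d$, one of these sets has the required property. □

PROOF OF THEOREM 4. We build a node $x_S$ for each nonempty $S$, starting from $x_{\{i\}}=f_i$. For $|S|\ge2$, let $y_0$ be a tournament on the nodes $x_I$ with $\emptyset\ne I\subsetneq S$. Combine $y_j$ with each such $x_I$ separately, and let $y_{j+1}$ be a tournament on the results. Put $x_S=y_r$ and $T=x_{\{1,\dots,d\}}$. The set $S$ adds at most $(2r+1)2^{|S|}$ nodes and $(r+1)(d+1)$ levels, which gives the stated size and depth.

Identify each node with its vector from Lemma 2. Let $\varepsilon_s$ be the largest value of $\|x_S\|^2-\|p_S\|^2$ over $|S|\le s$. Since $\varepsilon_1=0$, it suffices to prove

$$\varepsilon_s\le\max\big(25d\,\varepsilon_{s-1},\ e^{-r/(4d)}\big).\tag{7}$$

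Fix $S$ of size $s$, and write $\varepsilon=\varepsilon_{s-1}$. The norms $\|y_j\|$ are nonincreasing, and they are at most $\|x_I\|$ for every $I\subsetneq S$. So if $p_S\in K_I$ for some such $I$, the excess of $x_S$ is at most $\varepsilon$.

Otherwise $p_S$ is in the relative interior of $K_S$, and $\|x\|^2=\|p_S\|^2+\|x-p_S\|^2$ on $K_S$. We may therefore move the origin to $p_S$. Nearest points and excesses are unchanged, and all norms on $K_S$ remain at most $1$.

Suppose that $\|y_j\|^2>25d\varepsilon$, and choose $I$ by Claim E for $u=-y_j/\|y_j\|$. By (2), $\|x_I-p_I\|\le\sqrt\varepsilon$. Also $\|x_I\|>5\sqrt{d\varepsilon}$. Hence

$$\langle u,x_I\rangle\ge\frac{\|x_I\|}{\sqrt d}-2\sqrt\varepsilon\ge\frac{\|x_I\|}{2\sqrt d}.$$

So for some $\tau>0$,

$$\|y_j+\tau x_I\|^2\le\Big(1-\frac1{4d}\Big)\|y_j\|^2.$$

The point $(y_j+\tau x_I)/(1+\tau)$ lies on the segment from $y_j$ to $x_I$, so $\|y_{j+1}\|^2$ obeys the same bound. This proves (7). □

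For fixed $d$, least squares networks of depth $L$ with two inputs per node can thus have exponentially small excess on all i.i.d. data. Their least possible gap on arbitrary sequences lies between constant multiples of $L^{-3}$ and $L^{-1}$. We do not know the exact exponent, or whether Theorem 1 extends to all sound rules.

EXAMPLE. Theorem 1 needs the network to be finite. Apply Foster's Theorem 2 to the countable set $\{x_1,x_2,\dots\}$ from the proof of our Theorem 2. The resulting predictor $T$ is built from pairwise combinations and is as strong as every $x_r$. For $M$ in the convex hull of the sources,

$$d_R(M,T)\ge d_R(M,x_r)+d_R(x_r,T)\ge-\frac1{r+3}$$

for all $r$ and $R$. So infinitely many pairwise applications of Foster's rule match the convex hull of three predictors, although no finite network of them does.
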